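# Continuous volume sampling is less noisy than white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under continuous volume sampling, the mean squared error of kernel interpolation depends only on the spectrum of the kernel. When the number of nodes is suitably randomized, this error equals the Bayes risk of a linear functional of a Gaussian process observed everywhere in white noise. We ask how the two experiments compare on nonlinear questions, and we prove that the nodes always do at least as well. They give no larger Bayes risk for any square-integrable functional, and no less mutual information about any random variable. This holds for every Mercer kernel of finite trace, and for every log-concave reweighting of the Gaussian prior. With a fixed number of nodes, the risk bound loses a factor of at most two. We also prove a converse for universal kernels: among all random designs that are as informative as white noise about vector-valued processes, volume sampling is the unique minimizer of the mean squared number of nodes.

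## 1 Introduction

Kernel interpolation can be read as Bayesian estimation. Let $f$ be a centered Gaussian process with covariance $k$. An element $\mu$ of the RKHS $\mathcal F$ of $k$ defines a linear functional of $f$. The Bayes risk of this functional, given the values of $f$ on a design $\boldsymbol x$, is the squared interpolation error $\mathcal E(\mu;\boldsymbol x)^2$.

Belhadji, Bardenet and Chainais (2020) computed the mean of this error under *continuous volume sampling* (VS), which draws $N$ nodes with density proportional to the determinant of their kernel matrix. Their formula is simplest when averaged over a suitable random $N$. For the resulting design $X_\lambda$, defined in Section 3, it becomes

$$
\mathbb E\,\mathcal E(\mu;X_\lambda)^2=\sum_m\frac{\lambda}{\sigma_m+\lambda}\,\langle\mu,e_m^{\mathcal F}\rangle_{\mathcal F}^2 . \tag{1}
$$

The right-hand side is also the Bayes risk of the same functional when the whole of $f$ is observed in white noise of variance $\lambda$. One experiment sees finitely many values exactly, the other sees every value in noise, and they tie on all linear questions.

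Many quantities of interest are not linear in $f$, such as a normalizing constant $\int e^f$, the volume of an excursion set, or the location of the maximum. Which experiment says more about them?

We show that the nodes are at least as informative about every such quantity. No constant is lost, and no regularity is required of the functional or of the eigenfunctions. The average number of nodes is the effective dimension $d_\lambda=\sum_m\sigma_m/(\sigma_m+\lambda)$. On a finite domain, this says that noisy labels at all the points are worth no more than $d_\lambda$ clean labels, on average, at volume-sampled points.

We then show that this property identifies the design. Any random design that shares it has at least the first and second moments of size of $X_\lambda$. If its second moment is the same, it has the law of $X_\lambda$. The determinantal density is thus the unique solution of a design problem whose statement involves no determinant.

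Section 2 discusses earlier work and Section 3 defines the two experiments. Section 4 states the results and Section 5 explains the arguments. Complete proofs and examples are in the appendices.

**Notation and assumptions.** The space $\mathcal X$ carries a $\sigma$-finite measure $\omega$.

**Assumption 1.** For all $x,y\in\mathcal X$, $k(x,y)=\sum_{m\ge1}\sigma_me_m(x)e_m(y)$. The $e_m$ are measurable and orthonormal in $\mathbb L_2(\omega)$. The $\sigma_m>0$ are non-increasing and summable. The functions $e_m^{\mathcal F}=\sqrt{\sigma_m}\,e_m$ form an orthonormal basis of $\mathcal F$.

This assumption is in force throughout. Kernels of finite rank are handled by the same proofs, with $N$ at most the rank.

We identify $\mathcal F$ with $\ell_2$ through the basis $(e_m^{\mathcal F})$. Then $k_x=k(x,\cdot)$ is the column $(e_m^{\mathcal F}(x))_m$, and $\Sigma=\int k_xk_x^\top\,d\omega(x)=\operatorname{diag}(\sigma_m)$.

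A design is a finite subset $\boldsymbol x$ of $\mathcal X$. We write $K(\boldsymbol x)$ for its kernel matrix and $\Pi_{\boldsymbol x}$ for the orthogonal projection onto the span of the $k_x$, $x\in\boldsymbol x$. Thus $\mathcal E(\mu;\boldsymbol x)=\|\mu-\Pi_{\boldsymbol x}\mu\|_{\mathcal F}$. The entries of $\Pi_{\boldsymbol x}$ are the leverage and cross-leverage scores of Belhadji et al. (2020).

For a matrix $T$, the submatrix with rows $J$ and columns $L$ is $T_{J,L}$, and the upper left $M\times M$ block is $[T]_M$. Finally, $[n]=\{1,\dots,n\}$.

## 2 Related work

### 2.1 Mean identities for determinantal designs

Belhadji et al. (2020, Proposition 9) computed $\mathbb E\,\Pi_{\boldsymbol x}$ under VS, and later studied $\mathbb L_2$ reconstruction from determinantal nodes (Belhadji et al., 2023). On finite domains, (1) and its link with ridge regularization are known; see Dereziński, Khanna and Mahoney (2020), Mutný et al. (2020) and Fanuel et al. (2021).

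The furthest extensions that we know concern minors. Kassel and Lévy (2022, 2023) proved that expectation commutes with every minor of the random projections attached to determinantal processes. Dereziński, Liang and Mahoney (2020) studied this commutation as a property of random matrices.

Minors are affine along rank-one directions. Our Proposition 7 covers all continuous functions that are *convex* along these directions. Its proof reveals the design one point at a time. Rank-one updates and martingales of conditional kernels are familiar tools for determinantal processes (Lyons, 2003; Bufetov et al., 2021).

### 2.2 Nonlinear functionals of a Gaussian process

Design for nonlinear targets has mostly been studied one target at a time. Examples are warped Bayesian quadrature (Kanagawa and Hennig, 2019), excursion sets (Bect et al., 2019) and entropy search (Hennig and Schuler, 2012).

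For a smooth functional, (1) and the Gaussian Poincaré inequality bound the risk by $\lambda$ times a mean squared gradient. That argument gives rates. It gives neither a comparison with constant one nor a statement about information.

### 2.3 Noise versus erasures

Körner and Marton (1977) call a channel *less noisy* than another if its output carries at least as much information about every auxiliary variable. Here we use the term relative to a class of priors.

The closest precursor of our comparison is the inequality of Samorodnitsky (2016), by which independent erasures dominate independent bit flips on the Boolean cube. Polyanskiy and Wu (2017) extended it to memoryless channels by replacing one coordinate at a time, a strategy that we borrow. They keep each coordinate independently, with probability equal to the input-free contraction coefficient of the channel. For the Gaussian channel this coefficient is one, so that every coordinate is kept. Our erasures are dependent and adapted to the correlations of the input. They keep finitely many points out of a continuum.

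The analytic input is the strong data processing inequality for the heat flow (Chen et al., 2022; Klartag and Ordentlich, 2024). The asymptotic equivalence of Brown and Low (1996) is of a different nature, since it compares white noise with *noisy* samples. To our knowledge, neither the comparison in Theorem 3 nor the characterization in Theorem 6 has appeared before.

## 3 Volume sampling and white noise

### 3.1 Volume sampling with fixed and random size

**Definition 1.** Let $X^{(N)}$ be the design of $N$ nodes with density proportional to $\det K(\boldsymbol x)$ with respect to $\omega^{\otimes N}$. For $\lambda>0$, let $X_\lambda$ be the random design such that, for bounded measurable $G$,

$$
\mathbb E\,G(X_\lambda)=\prod_m\Big(1+\frac{\sigma_m}\lambda\Big)^{-1}\sum_{N\ge0}\frac{\lambda^{-N}}{N!}\int_{\mathcal X^N}G(\boldsymbol x)\det K(\boldsymbol x)\,d\omega^{\otimes N}(\boldsymbol x). \tag{2}
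$$

By Proposition 2 of Belhadji et al. (2020),

$$
\int\det K\,d\omega^{\otimes N}=N!\sum_{|J|=N}\prod_{m\in J}\sigma_m .
$$

Hence (2) defines a probability law, and $|X_\lambda|$ is distributed as a sum of independent Bernoulli variables with means $\theta_m=\sigma_m/(\sigma_m+\lambda)$. We put

$$
\Theta_\lambda=\operatorname{diag}(\theta_m),\qquad d_\lambda=\sum_m\theta_m=\mathbb E|X_\lambda|.
$$

Given $|X_\lambda|=N$, the design $X_\lambda$ has the law of $X^{(N)}$. It is a determinantal point process in the sense of Macchi (1975).

### 3.2 Two ways to observe a random function

Fix a number of outputs $p\ge1$. Let $Z$ be a random matrix with rows $Z_m\in\mathbb R^p$, $m\geq 1$, and set

$$
f(x)=\sum_me_m^{\mathcal F}(x)Z_m .
$$

Let $\gamma$ be the law under which the entries of $Z$ are independent standard Gaussians. Under $\gamma$, the components of $f$ are independent Gaussian processes with covariance $k$.

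**Definition 2.** A prior $\pi=\rho\,\gamma$ on $Z$ is *admissible* if, for every $M$, the density $\rho_M=\mathbb E_\gamma[\rho\mid Z_1,\dots,Z_M]$ has a log-concave version on $\mathbb R^{M\times p}$.

By Prékopa (1973) and Borell (1974), this covers every density $\rho\propto e^{-V}$ with $V$ Borel, convex, bounded below and possibly infinite. Examples are $\gamma$ itself, $\gamma$ conditioned on a convex constraint of positive probability, and the posterior of Gaussian process classification with a logistic link.

A random design $X$ is always almost surely finite and independent of $Z$. The two observations are

$$
O_X=\big(X,(f(x))_{x\in X}\big),\qquad Y_\lambda=\big(\sqrt{\sigma_m}\,Z_m+\sqrt\lambda\,W_m\big)_{m\ge1},
$$

where $W\sim\gamma$ is independent of the rest. The series defining $f$ converges almost surely at each point, and hence at the nodes by Fubini's theorem. The sequence $Y_\lambda$ lists the coefficients, on the $e_m$, of $f$ plus white noise.

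For $\Phi\in\mathbb L_2(\pi)$, the Bayes risk of an observation $O$ is

$$
\mathcal R(\Phi\mid O)=\mathbb E\big(\Phi-\mathbb E[\Phi\mid O]\big)^2 .
$$

A *target* is a random variable $U$ such that $(U,Z)$ is independent of the design and of $W$. It may be any function of $f$, possibly randomized. We write $\mathrm I$ for mutual information and $\mathrm H$ for Shannon entropy.

## 4 Main results

### 4.1 The comparison with white noise

**Theorem 3.** *Let $\lambda>0$ and $p\ge1$, and let the prior $\pi$ be admissible. For every $\Phi\in\mathbb L_2(\pi)$ and every target $U$,*

$$
\mathcal R(\Phi\mid O_{X_\lambda})\le\mathcal R(\Phi\mid Y_\lambda)
\qquad\text{and}\qquad
\mathrm I(U;O_{X_\lambda})\ge \mathrm I(U;Y_\lambda).
$$

The design depends on neither $\Phi$, $U$ nor $\rho$. Under the Gaussian prior, (1) says that the first inequality is an equality for linear functionals, so the noise level $\lambda$ cannot be lowered.

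Every upper bound on such a Bayes risk in the white noise model therefore holds unchanged for noiseless evaluations. That model is diagonal in the eigenbasis, and its risk is often explicit. Appendix C.1 gives an example.

### 4.2 A fixed number of nodes

**Theorem 4.** *Let the prior be admissible and let $N\ge d_\lambda$ be an integer. Put*

$$
c=\min\Big\{2,\;1+\frac{d_\lambda}{(N+1-d_\lambda)^2}\Big\}.
$$

*For every $\Phi\in\mathbb L_2(\pi)$ and every target $U$ with finitely many values,*

$$
\mathcal R(\Phi\mid O_{X^{(N)}})\le c\,\mathcal R(\Phi\mid Y_\lambda)
\qquad\text{and}\qquad
\mathrm H(U\mid O_{X^{(N)}})\le c\,\mathrm H(U\mid Y_\lambda).
$$

For instance, $d_\lambda=N-N^{2/3}$ gives $c\le1+N^{-1/3}$.

The theorem also interprets the constant in the bounds of Belhadji et al. (2020), which for $N\ge2$ is

$$
\beta_N=\min_{2\le M\le N}\frac{\sum_{m\ge M}\sigma_m}{(N-M+1)\sigma_N}.
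$$

Since $d_\lambda\le M-1+\lambda^{-1}\sum_{m\ge M}\sigma_m$, the choice $\lambda=\beta_N\sigma_N$ satisfies $d_\lambda\le N$. So $N$ volume-sampled nodes are as good as white noise of variance $\beta_N\sigma_N$, up to a factor two, for all functionals at once.

### 4.3 A characterization of volume sampling

We now ask which other designs satisfy Theorem 3. We require only a special case of its conclusion.

**Definition 5.** A random design $X$ *dominates* $Y_\lambda$ if, under the Gaussian prior, $\mathrm I(U;O_X)\ge \mathrm I(U;Y_\lambda)$ for every $p\ge1$ and every binary target $U$.

For uniqueness, the kernel must distinguish designs.

**Assumption 2.** The space $\mathcal X$ is locally compact, separable and metric, and $\omega$ is a finite Borel measure. The kernel is bounded, and $\mathcal F$ is a dense subspace of $C_0(\mathcal X)$.

The condition on $k$ holds for Gaussian and Matérn kernels on $\mathbb R^d$, and for periodic Sobolev kernels.

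**Theorem 6.** *Let $X$ dominate $Y_\lambda$.*

*(a) For every $j\ge1$, $\;\mathbb E\binom{|X|}{j}\ge\mathbb E\binom{|X_\lambda|}{j}$. In particular, $\mathbb E|X|\ge d_\lambda$ and $\mathbb E|X|^2\ge\mathbb E|X_\lambda|^2$.*

*(b) If Assumption 2 holds and $\mathbb E|X|^2=\mathbb E|X_\lambda|^2$, then $X$ has the same law as $X_\lambda$.*

By Theorem 3, $X_\lambda$ dominates $Y_\lambda$. It is therefore the unique minimizer of $\mathbb E|X|^2$ among dominating designs.

For a kernel of infinite rank, part (a) shows that no design of bounded size dominates $Y_\lambda$. The factor $c$ in Theorem 4 thus cannot be replaced by one. Appendix C.3 shows that (b) fails if the second moment is replaced by the first, or if information is replaced by quadratic risk.

## 5 Sketch of the proofs

Theorem 3 combines a Jensen inequality for the leverage scores (Section 5.1) with a convexity property of information (Section 5.2). Theorem 4 follows because VS is stochastically increasing in $N$. Theorem 6 comes from a third-order expansion of mutual information (Section 5.3).

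### 5.1 A Jensen inequality for leverage scores

Let $\mathcal C_M$ be the set of symmetric $M\times M$ matrices $T$ with $0\preceq T\preceq\mathrm{Id}$. A function on $\mathcal C_M$ is *rank-one convex* if it is convex on every segment $[T,\,T+vv^\top]$ contained in $\mathcal C_M$.

**Proposition 7.** *If $F:\mathcal C_M\to\mathbb R$ is continuous and rank-one convex, then*

$$
\mathbb E\,F([\Pi_{X_\lambda}]_M)\ge F([\Theta_\lambda]_M).
$$

In the language of the calculus of variations, the law of the matrix of leverage scores is a *laminate* (Pedregal, 1993). The reason is that, on a finite domain, $\Pi_{X_\lambda}$ is reached from $\Theta_\lambda$ by a martingale whose steps have rank at most one.

Applying the proposition to a minor and to its negative gives the identity of Kassel–Lévy type

$$
\mathbb E\det(\Pi_{X_\lambda})_{J,J'}=\det(\Theta_\lambda)_{J,J'},\qquad |J|=|J'|<\infty. \tag{3}
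$$

The case $|J|=1$ is (1).

### 5.2 Information is rank-one convex

Let $\phi(t)=t^2$ or $\phi(t)=t\log t$. For a bounded nonnegative function $h$ of $Z$, put

$$
\Gamma(h\mid O)=\mathbb E_\pi\,\phi\big(\mathbb E_\pi[h\mid O]\big).
$$

Both parts of Theorem 3 reduce to

$$
\Gamma(h\mid O_{X_\lambda})\ge\Gamma(h\mid Y_\lambda). \tag{4}
$$

Write $Z_{\le M}$ for the first $M$ rows of $Z$. Say that an observation $O$ has *resolution* $T\in\mathcal C_M$ if, under $\gamma$, it is jointly Gaussian with $Z_{\le M}$ and the columns of $\mathbb E_\gamma[Z_{\le M}\mid O]$ are independent with law $\mathcal N(0,T)$. A deterministic design $\boldsymbol x$ has resolution $[\Pi_{\boldsymbol x}]_M$, and $Y_\lambda$ has resolution $[\Theta_\lambda]_M$.

**Proposition 8.** *Suppose that $\rho$ and $h$ depend only on $Z_{\le M}$, that $\rho$ is log-concave, and that $a\le h\le b$ with $0<a<b$. There is a continuous rank-one convex function $F$ on $\mathcal C_M$ such that $\Gamma(h\mid O)=F(T)$ whenever $O$ has resolution $T$.*

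Propositions 7 and 8 give (4) for such $\rho$ and $h$. The general case follows by approximation.

### 5.3 From two moments to the whole law

Let $X$ dominate $Y_\lambda$, fix $p$, and work under $\gamma$. For polynomials $P_1,\dots,P_r$ in finitely many entries of $Z$, define

$$
Q_r(P_1,\dots,P_r)=\mathbb E\prod_{i\le r}\mathbb E[P_i\mid O_X]-\mathbb E\prod_{i\le r}\mathbb E[P_i\mid Y_\lambda].
$$

**Lemma 9.** *The form $Q_2$ is positive semidefinite. Moreover, $Q_3(P_1,P_2,P_3)=0$ whenever $Q_2(P_i,P_i)=0$ for $i=1,2,3$.*

We apply the lemma to minors of $Z$, using two Gaussian identities.

**Lemma 10.** *Let $A$ have independent $\mathcal N(0,T)$ columns. If $|J|=|J'|=|L|=j$, then*

$$
\mathbb E\big[\det A_{J,L}\,\det A_{J',L}\big]=j!\,\det T_{J,J'}. \tag{5}
$$

*Let $n\ge1$, and let $J=J_0\cup\{i,i'\}$ and $L=L_0\cup\{l,l'\}$ have $n+2$ elements each, the two largest being $i<i'$ and $l<l'$. Then*

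$$
\mathbb E\big[\det A_{J_0\cup\{i\},\,L_0\cup\{l\}}\;\det A_{J_0\cup\{i'\},\,L_0\cup\{l'\}}\;\det A_{\{i,i'\},\{l,l'\}}\big]=n!\,\det T_{J,J}. \tag{6}
$$

By (5), each principal minor of $\Pi_X$ has mean at least the corresponding minor of $\Theta_\lambda$. This gives Theorem 6(a). A minimal second moment forces equality for minors of order one and two. Identity (6) then carries equality from order $n+1$ to order $n+2$. The last step is the following.

**Proposition 11.** *Under Assumption 2, if (3) holds with $X$ in place of $X_\lambda$ for all $J,J'$, then $X$ has the law of $X_\lambda$.*

## 6 Conclusion

The spectral formula for the interpolation error under volume sampling is the linear equality case of a comparison between two experiments. The comparison extends to nonlinear functionals, to mutual information and to log-concave reweightings of the prior. It also determines the design.

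Two questions remain open here. Our proof of uniqueness uses processes with arbitrarily many outputs, and we do not know which designs are optimal when only $p=1$ is required. We also do not know the best constant in Theorem 4.

## Appendix A. Technical results from the literature

### A.1 Strong data processing

**Proposition 12.** *Let $\xi$ have a log-concave density with respect to the standard Gaussian measure on $\mathbb R^p$. Let $\eta=\xi+\sqrt s\,\zeta$, with $s>0$ and $\zeta$ an independent standard Gaussian vector. For bounded positive $h$, and for $\phi(t)=t^2$ or $t\log t$,*

$$
\mathbb E\,\phi\big(\mathbb E[h(\xi)\mid\eta]\big)\le\frac s{1+s}\,\phi\big(\mathbb Eh(\xi)\big)+\frac1{1+s}\,\mathbb E\,\phi(h(\xi)).
$$

The upper bounds in Theorems 1.1 and 1.6 of Klartag and Ordentlich (2024) say that this channel contracts the $\chi^2$ and Kullback–Leibler divergences to the law of $\xi$ by the factor $(1+s/C)^{-1}$. Here $C$ is respectively the Poincaré or the log-Sobolev constant of $\xi$. Both constants are at most one (Bakry and Émery, 1985). Applying the contraction to the density $h/\mathbb Eh(\xi)$ gives the stated form.

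### A.2 Monotonicity in the sample size

For $a_1,\dots,a_n\in\ell_2$ and $S\subset[n]$, let $\mathrm{Gr}_a(S)=\det(\langle a_i,a_j\rangle)_{i,j\in S}$, with $\mathrm{Gr}_a(\emptyset)=1$. The *finite model* of these vectors is the random set $\mathbf S\subset[n]$ with $\mathbb P(\mathbf S=S)\propto\mathrm{Gr}_a(S)$.

**Proposition 13** (Borcea et al., 2009, Proposition 3.5 and Theorem 4.19). *In a finite model, suppose that the sizes $N-1$ and $N$ both have positive probability. If $G$ is non-increasing under inclusion, then*

$$
\mathbb E\big[G(\mathbf S)\,\big|\,|\mathbf S|=N\big]\le\mathbb E\big[G(\mathbf S)\,\big|\,|\mathbf S|=N-1\big].
$$

### A.3 The median of a sum of Bernoulli variables

**Proposition 14** (Jogdeo and Samuels, 1968). *If $S$ is a finite sum of independent Bernoulli variables and $N\ge\mathbb ES$ is an integer, then $\mathbb P(S\le N)\ge1/2$.*

Taking limits of partial sums extends this to infinite sums with finite mean.

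## Appendix B. Proofs

### B.1 Approximation by finite models

Let $\kappa=\sum_m\sigma_m$, and let $y_1,y_2,\dots$ be independent with law $\kappa^{-1}k(y,y)\,d\omega(y)$. Put $u_i=k_{y_i}/\|k_{y_i}\|$. Let $\mathbf S_n$ be the finite model of the vectors $\sqrt{\kappa/(\lambda n)}\,u_i$, $i\le n$. Write $y_S=\{y_i:i\in S\}$.

**Lemma 15.** *Let $G$ be a bounded measurable function of designs. For almost every sequence $(y_i)$,*

$$
\mathbb E\big[G(y_{\mathbf S_n})\mid(y_i)\big]\to\mathbb E\,G(X_\lambda),
\qquad
\frac{\kappa}{\lambda n}\sum_{i\le n}u_iu_i^\top\to\frac\Sigma\lambda\quad\text{in Hilbert–Schmidt norm.}
$$

*Proof.* The second limit is the strong law of large numbers in the Hilbert–Schmidt class. For the first, the strong law for U-statistics gives, for each $N$,

$$
\Big(\frac\kappa{\lambda n}\Big)^N\sum_{S\subset[n],\,|S|=N}\mathrm{Gr}_u(S)\,G(y_S)\;\longrightarrow\;\frac{\lambda^{-N}}{N!}\int G\det K\,d\omega^{\otimes N}.
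$$

By Hadamard's inequality, the left side is at most $\|G\|_\infty(\kappa/\lambda)^N/N!$ in absolute value. We may therefore sum over $N$. Dividing by the same sum for $G=1$ gives (2) in the limit. ∎

### B.2 Proof of Proposition 7

**The mean in a finite model.** Let $\Pi_S^a$ be the projection onto the span of $(a_i)_{i\in S}$, and let $C=\sum_ia_ia_i^\top$. The Cauchy–Binet formula gives $\sum_S\mathrm{Gr}_a(S)=\det(\mathrm{Id}+C)$. Appending a vector $u$ to $(a_i)_{i\in S}$ multiplies the Gram determinant by $\|u-\Pi^a_Su\|^2$. Hence

$$
\begin{aligned}
\sum_S\mathrm{Gr}_a(S)\,\|u-\Pi_S^au\|^2&=\det(\mathrm{Id}+C+uu^\top)-\det(\mathrm{Id}+C)\\
&=\det(\mathrm{Id}+C)\;u^\top(\mathrm{Id}+C)^{-1}u .
\end{aligned}
$$

This proves the known identity

$$
\mathbb E\,\Pi^a_{\mathbf S}=\mathrm{Id}-(\mathrm{Id}+C)^{-1}. \tag{7}
$$

**A martingale with rank-one steps.** Let $T_j=\mathbb E[\Pi^a_{\mathbf S}\mid\mathbf S\cap[j]]$ for $0\le j\le n$. Fix $j\ge1$, and condition on an event $\{\mathbf S\cap[j-1]=S\}$ of positive probability. Put $b_i=a_i-\Pi_S^aa_i$. For $S'\subset\{j,\dots,n\}$,

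$$
\mathrm{Gr}_a(S\cup S')=\mathrm{Gr}_a(S)\,\mathrm{Gr}_b(S'),\qquad\Pi^a_{S\cup S'}=\Pi^a_S+\Pi^b_{S'}.
$$

So the rest of $\mathbf S$ is the finite model of $(b_i)_{i\ge j}$, and (7) gives

$$
T_{j-1}=\Pi_S^a+\mathrm{Id}-\Big(\mathrm{Id}+\sum_{i\ge j}b_ib_i^\top\Big)^{-1}.
$$

The event $j\notin\mathbf S$ has positive conditional probability. On this event, $T_j$ is given by the same formula with the sum over $i>j$. By the Sherman–Morrison formula, it differs from $T_{j-1}$ by a symmetric operator of rank at most one.

Now $T_{j-1}$ is a weighted average of the at most two possible values of $T_j$. These values therefore also differ by an operator of rank at most one. Their $M\times M$ blocks lie in $\mathcal C_M$, so rank-one convexity gives

$$
\mathbb E\big[F([T_j]_M)\mid\mathbf S\cap[j-1]\big]\ge F([T_{j-1}]_M).
$$

Iterating from $j=n$ down to $j=1$,

$$
\mathbb E\,F([\Pi^a_{\mathbf S}]_M)\ge F\big([\mathrm{Id}-(\mathrm{Id}+C)^{-1}]_M\big). \tag{8}
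$$

**The limit.** Apply (8) to the models $\mathbf S_n$, and use Lemma 15 with $G(\boldsymbol x)=F([\Pi_{\boldsymbol x}]_M)$. The left side tends to $\mathbb E\,F([\Pi_{X_\lambda}]_M)$. The right side tends to $F([\Theta_\lambda]_M)$, because $\mathrm{Id}-(\mathrm{Id}+\Sigma/\lambda)^{-1}=\Theta_\lambda$. ∎

### B.3 Proof of Proposition 8

Put $g=h\rho$ and $\Psi(s,t)=t\,\phi(s/t)$, with $\Psi(0,0)=0$. For any observation $O$, Bayes' formula gives

$$
\Gamma(h\mid O)=\mathbb E_\gamma\,\Psi\big(\mathbb E_\gamma[g\mid O],\,\mathbb E_\gamma[\rho\mid O]\big). \tag{9}
$$

On the convex cone $\mathcal K=\{(s,t):at\le s\le bt\}$, the gradient of $\Psi$ is bounded, so $\Psi$ is Lipschitz. If $(g,\rho)$ is replaced by another integrable $\mathcal K$-valued pair $(g',\rho')$, the right side of (9) therefore changes by at most

$$
C_{a,b}\big(\|g-g'\|_{\mathbb L_1(\gamma)}+\|\rho-\rho'\|_{\mathbb L_1(\gamma)}\big), \tag{10}
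$$

uniformly in $O$. Neither (9) nor (10) requires $g$ and $\rho$ to depend on finitely many rows.

**Definition and continuity of $F$.** If $O$ has resolution $T$, then under $\gamma$ we have $Z_{\le M}=A+B$, where $A$ is a function of $O$ and $B$ is independent of $O$. The pair $(A,B)$ has the law of $(T^{1/2}\Xi,\,(\mathrm{Id}-T)^{1/2}\Xi')$, with $\Xi,\Xi'$ independent standard Gaussian $M\times p$ matrices. Thus (9) equals

$$
F(T):=\mathbb E_{A}\,\Psi\big(\mathbb E_B\,g(A+B),\,\mathbb E_B\,\rho(A+B)\big).
$$

If $g$ and $\rho$ are bounded and continuous, then $F$ is continuous by dominated convergence. In general, approximate the nonnegative functions $g-a\rho$ and $b\rho-g$ in $\mathbb L_1(\gamma)$ by nonnegative bounded continuous functions. This yields bounded continuous $\mathcal K$-valued pairs converging to $(g,\rho)$. By (10), $F$ is a uniform limit of continuous functions.

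**Rank-one convexity.** Let $T$ and $T+vv^\top$ belong to $\mathcal C_M$. Let $t\in(0,1)$ and $s=(1-t)/t$. Under $\gamma$, realize

$$
Z_{\le M}=A+v\xi^\top+B,\qquad\eta=\xi+\sqrt s\,\zeta,
$$

where $A,B,\xi,\zeta$ are independent and $\xi,\zeta$ are standard Gaussian in $\mathbb R^p$. The columns of $A$ are independent $\mathcal N(0,T)$, and those of $B$ are independent $\mathcal N(0,\mathrm{Id}-T-vv^\top)$. The observations $A$, $(A,\eta)$ and $(A,\xi)$ then have resolutions

$$
T,\qquad T+t\,vv^\top,\qquad T+vv^\top .
$$

Reweight this probability space by $\rho(Z_{\le M})$. The vector $\zeta$ stays standard Gaussian and independent of $(A,B,\xi)$. Given $A$, the density of $\xi$ with respect to the standard Gaussian measure is proportional to

$$
\xi\mapsto\mathbb E_B\,\rho(A+v\xi^\top+B),
$$

where $B$ is integrated against its original Gaussian law. This function is finite, since $\log\rho$ has an affine majorant. It is log-concave by Prékopa's theorem.

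Let $\bar h=\mathbb E_\pi[h\mid A,\xi]$. By independence of $\zeta$, we have $\mathbb E_\pi[h\mid A,\eta]=\mathbb E_\pi[\bar h\mid A,\eta]$. Apply Proposition 12 to $\bar h$ conditionally on $A$, and average over $A$. Since $1/(1+s)=t$, we obtain

$$
F(T+t\,vv^\top)\le(1-t)F(T)+tF(T+vv^\top).
$$

This holds on every rank-one segment in $\mathcal C_M$, and in particular on every subsegment of one. So $F$ is rank-one convex. ∎

### B.4 Proof of Theorem 3

**Inequality (4) when $0<a\le h\le b$.** First suppose that $\rho$ and $h$ depend only on $Z_{\le M}$. Conditioning on the design, and using Propositions 8 and 7,

$$
\Gamma(h\mid O_{X_\lambda})=\mathbb E\,F([\Pi_{X_\lambda}]_M)\ge F([\Theta_\lambda]_M)=\Gamma(h\mid Y_\lambda).
$$

In general, let $g_M=\mathbb E_\gamma[h\rho\mid Z_{\le M}]$. Let $h_M=g_M/\rho_M$, with $h_M=a$ where $\rho_M=0$. Then $a\le h_M\le b$ and $\rho_M$ is log-concave, so (4) holds for $h_M$ under the prior $\rho_M\gamma$. By martingale convergence, $(g_M,\rho_M)\to(h\rho,\rho)$ in $\mathbb L_1(\gamma)$. The bound (10) gives (4) for $h$ under $\pi$.

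**Risk.** Take $\phi(t)=t^2$, so that $\mathcal R(h\mid O)=\mathbb Eh^2-\Gamma(h\mid O)$. The map $\Phi\mapsto\mathcal R(\Phi\mid O)^{1/2}$ is invariant under adding constants, and it is 1-Lipschitz on $\mathbb L_2(\pi)$. So (4) gives the risk inequality for bounded $\Phi$, and truncation gives it for all $\Phi\in\mathbb L_2(\pi)$.

**Information.** Take $\phi(t)=t\log t$. Since $\phi$ is uniformly continuous on $[0,2]$, applying (4) to $h+\varepsilon$ and letting $\varepsilon\to0$ extends it to $0\le h\le1$. If $U$ takes finitely many values, put $h_u=\mathbb P(U=u\mid Z)$. For both observations,

$$
\mathrm H(U\mid O)=-\sum_u\Gamma(h_u\mid O),\qquad \mathrm I(U;O)=\mathrm H(U)-\mathrm H(U\mid O).
$$

This proves the claim for such $U$. For a general target, $\mathrm I(U;O)$ is the supremum of $\mathrm I(U';O)$ over the finitely valued functions $U'$ of $U$. ∎

### B.5 Proof of Theorem 4

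For a deterministic design, let $G(\boldsymbol x)$ be $\mathcal R(\Phi\mid O_{\boldsymbol x})$ or $\mathrm H(U\mid O_{\boldsymbol x})$. This function is nonnegative, bounded and non-increasing under inclusion. It is measurable, because the approximations in Section B.4 are uniform in the observation. For a random design $X$, the risk or conditional entropy equals $\mathbb E\,G(X)$.

Apply Proposition 13 to the models $\mathbf S_n$. Pass to the limit using Lemma 15 for the functions $G(\boldsymbol x)\mathbf 1\{|\boldsymbol x|=j\}$ and $\mathbf 1\{|\boldsymbol x|=j\}$. This shows that $j\mapsto\mathbb E\,G(X^{(j)})$ is non-increasing. Therefore

$$
\mathbb E\,G(X_\lambda)\ge\sum_{j\le N}\mathbb P(|X_\lambda|=j)\,\mathbb E\,G(X^{(j)})\ge\mathbb P(|X_\lambda|\le N)\;\mathbb E\,G(X^{(N)}).
$$

By Proposition 14, the last probability is at least $1/2$. Since $\operatorname{Var}|X_\lambda|\le d_\lambda$, Cantelli's inequality also gives

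$$
\mathbb P(|X_\lambda|\le N)\ge\frac{(N+1-d_\lambda)^2}{d_\lambda+(N+1-d_\lambda)^2}.
$$

So the probability is at least $1/c$. Theorem 3 bounds $\mathbb E\,G(X_\lambda)$ by the corresponding quantity for $Y_\lambda$. ∎

### B.6 Proof of Lemma 9

Let $P$ be a polynomial and $\varepsilon\ne0$. Put $\tilde P=P\,\mathbf 1\{|\varepsilon P|\le1/6\}$. Let $U$ be a binary target with

$$
\mathbb P(U=1\mid Z)=\tfrac13+\varepsilon\tilde P\in\big[\tfrac16,\tfrac12\big].
$$

With $\psi(q)=q\log q+(1-q)\log(1-q)$, either observation satisfies

$$
\mathrm I(U;O)=\mathrm H(U)+\mathbb E\,\psi\big(\tfrac13+\varepsilon\,\mathbb E[\tilde P\mid O]\big).
$$

We have $\psi''(1/3)=9/2$ and $\psi'''(1/3)=-27/4$, and $\psi^{(4)}$ is bounded on $[1/6,1/2]$. Also $|P-\tilde P|\le36\varepsilon^2|P|^3$, so that $\|P-\tilde P\|_{\mathbb L_4}=O(\varepsilon^2)$.

Expand $\psi$ to third order at $1/3$. The terms of order zero and one are the same for the two observations. Domination gives

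$$
0\le \mathrm I(U;O_X)-\mathrm I(U;Y_\lambda)=\tfrac94\,\varepsilon^2\,Q_2(P,P)-\tfrac98\,\varepsilon^3\,Q_3(P,P,P)+O(\varepsilon^4).
$$

Letting $\varepsilon\to0$ shows that $Q_2(P,P)\ge0$. If $Q_2(P,P)=0$, using both signs of $\varepsilon$ shows that $Q_3(P,P,P)=0$.

Since $Q_2$ is positive semidefinite, the polynomials with $Q_2(P,P)=0$ form a vector space. The symmetric trilinear form $Q_3$ vanishes on the diagonal of this space. By polarization, it vanishes on the whole space. ∎

### B.7 Proof of Lemma 10

Write $g_c$ for the columns of $A$ and $t_m$ for those of $T$, so that $\mathbb E[g_c(m)\,g_c]=t_m$. Let $\Omega$ be an alternating $j$-linear form, and let $J'=\{m_1<\dots<m_j\}$. Expanding $\det A_{J',L}$ over permutations and using independence of the columns gives

$$
\mathbb E\big[\Omega((g_c)_{c\in L})\,\det A_{J',L}\big]=j!\;\Omega(t_{m_1},\dots,t_{m_j}). \tag{11}
$$

Taking for $\Omega$ the minor with rows $J$ proves (5).

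For (6), restrict to the rows $J$ and the columns $L$. We may then assume that $J=L=[n+2]$, $i=l=n+1$ and $i'=l'=n+2$. The first determinant in (6) is linear in $g_l$ and does not involve $g_{l'}$. The second is linear in $g_{l'}$ and does not involve $g_l$. The third equals

$$
g_l(i)\,g_{l'}(i')-g_l(i')\,g_{l'}(i).
$$

Let $D$ be the square matrix with columns $g_1,\dots,g_n,t_i,t_{i'}$. Integrating the product in (6) over $g_l$ and $g_{l'}$ gives

$$
\det D_{J_0\cup\{i\},L_0\cup\{l\}}\,\det D_{J_0\cup\{i'\},L_0\cup\{l'\}}-\det D_{J_0\cup\{i\},L_0\cup\{l'\}}\,\det D_{J_0\cup\{i'\},L_0\cup\{l\}} .
$$

By the Desnanot–Jacobi identity, this equals $\det D\cdot\det A_{J_0,L_0}$. Finally, $\det D$ is an alternating form in $g_1,\dots,g_n$. By (11), the expectation is $n!\det(t_1,\dots,t_{n+2})=n!\det T$. ∎

### B.8 Proof of Proposition 11

By density of $\mathcal F$ in $C_0(\mathcal X)$, evaluations at distinct points are linearly independent on $\mathcal F$. So $\det K(\boldsymbol x)>0$ for every design. Let $\mathcal V$ be the space of finite linear combinations of the $e_m^{\mathcal F}$. It is dense in $\mathcal F$, and hence uniformly dense in $C_0(\mathcal X)$, because $k$ is bounded.

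**Isolating designs of size $N$.** Fix $N\ge1$ and $u_1,\dots,u_N\in\mathcal V$. Put $\Lambda=t\sum_iu_iu_i^\top$, with $t>0$ small enough that $\Lambda\preceq\mathrm{Id}$. Let $E_M$ be the projection on the first $M$ coordinates, with $M$ large enough that $E_Mu_i=u_i$ for all $i$.

For a design $\boldsymbol x$, let $V=(k_x)_{x\in\boldsymbol x}\,K(\boldsymbol x)^{-1/2}$. Then $V^\top V=\mathrm{Id}$ and $VV^\top=\Pi_{\boldsymbol x}$. Sylvester's determinant identity gives

$$
\det\big(\mathrm{Id}+([\Lambda]_M-\mathrm{Id})[\Pi_{\boldsymbol x}]_M\big)=\det\big(V^\top(\Lambda+\mathrm{Id}-E_M)V\big).
$$

The left side is a constant plus a fixed linear combination of minors of $\Pi_{\boldsymbol x}$. It therefore has the same mean under $X$ and $X_\lambda$. The right side lies in $[0,1]$, and as $M\to\infty$ it tends to

$$
\det(V^\top\Lambda V)=t^{|\boldsymbol x|}\;\frac{\det\big(\sum_iu_i(x)u_i(y)\big)_{x,y\in\boldsymbol x}}{\det K(\boldsymbol x)} .
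$$

This vanishes when $|\boldsymbol x|>N$. By bounded convergence, its mean is the same polynomial in $t$ for both designs.

Let $\mathcal X^N_{\ne}$ be the set of $N$-tuples of distinct points. Restrict the law of $X$ to $\{|X|=N\}$, order the nodes uniformly at random, and divide by $\det K$. This defines a symmetric measure $\nu$ on $\mathcal X^N_{\ne}$. Define $\nu'$ in the same way from $X_\lambda$. By (2), $\nu'$ is a multiple of $\omega^{\otimes N}$ on $\mathcal X^N_{\ne}$, so it is finite. Comparing coefficients of $t^N$ gives

$$
\int\det\big(u_i(x_j)\big)^2\,d\nu=\int\det\big(u_i(x_j)\big)^2\,d\nu' . \tag{12}
$$

**Enlarging the class of test functions.** Suppose that (12) holds whenever each $u_i$ lies in some vector space $\mathcal V_i$ of bounded Borel functions. Let $u_1^{(n)}\in\mathcal V_1$ converge boundedly and pointwise to $u_1$.

The corresponding determinants converge pointwise, and they form a Cauchy sequence in $\mathbb L_2(\nu')$. Applying (12) to the differences $u_1^{(n)}-u_1^{(n')}$ shows that they also form a Cauchy sequence in $\mathbb L_2(\nu)$. So (12) holds for $u_1$.

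We may thus replace each $\mathcal V_i$ in turn by the vector space of its bounded pointwise limits. Starting from $\mathcal V$, one round reaches $C_0(\mathcal X)$, and a second round reaches the indicators of open sets.

**Identifying the measures.** Take $u_i=\mathbf 1_{B_i}$ for pairwise disjoint open sets $B_1,\dots,B_N$. The squared determinant is the sum of the indicators of the $N!$ permuted products of these sets. By symmetry, (12) gives

$$
\nu(B_1\times\dots\times B_N)=\nu'(B_1\times\dots\times B_N)<\infty .
$$

Such products are closed under intersection and generate the Borel sets of $\mathcal X^N_{\ne}$. Countably many of them cover $\mathcal X^N_{\ne}$. Hence $\nu=\nu'$.

Multiplying by $\det K$ shows that the two laws agree on designs of each size $N\ge1$. They then also give the same mass to the empty design. ∎

### B.9 Proof of Theorem 6

For finite sets with $|J|=|J'|$, put

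$$
\delta_{J,J'}=\mathbb E\det(\Pi_X)_{J,J'}-\det(\Theta_\lambda)_{J,J'} .
$$

Under $\gamma$, the columns of $Z$ are conditionally independent given either observation $O$. A determinant is multilinear in its columns, so

$$
\mathbb E[\det Z_{J,L}\mid O]=\det A_{J,L},\qquad A=\mathbb E[Z\mid O].
$$

For $O=Y_\lambda$, the columns of $A$ are independent $\mathcal N(0,\Theta_\lambda)$. For $O=O_X$, they are independent $\mathcal N(0,\Pi_X)$ given $X$. So for any $p$ and any $L\subset[p]$ with $|L|=|J|=|J'|=j$, identity (5) gives

$$
Q_2(\det Z_{J,L},\,\det Z_{J',L})=j!\;\delta_{J,J'}. \tag{13}
$$

By Lemma 9, $\delta_{J,J}\ge0$ and $\delta_{J,J'}^2\le\delta_{J,J}\,\delta_{J',J'}$.

**Part (a).** The principal minors of order $j$ of an orthogonal projection of rank $r$ sum to $\binom rj$, and $\Pi_X$ has rank at most $|X|$. The principal minors of order $j$ of $\Theta_\lambda$ sum to $\mathbb E\binom{|X_\lambda|}j$, by the Bernoulli representation of $|X_\lambda|$. Hence

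$$
\mathbb E\binom{|X|}j\ge\mathbb E\binom{|X_\lambda|}j+\sum_{|J|=j}\delta_{J,J}. \tag{14}
$$

Since $r^2=\binom r1+2\binom r2$, part (a) follows.

**Part (b).** If the second moments are equal, (14) forces $\delta_{J,J}=0$ for $|J|\le2$. We extend this to all $J$ by induction.

Let $n\ge1$, and suppose that $\delta_{J,J}=0$ whenever $|J|\le n+1$. Take $|J|=n+2$, $p=n+2$ and $L=[p]$. In the notation of Lemma 10, put

$$
P_1=\det Z_{J_0\cup\{i\},\,L_0\cup\{l\}},\qquad
P_2=\det Z_{J_0\cup\{i'\},\,L_0\cup\{l'\}},\qquad
P_3=\det Z_{\{i,i'\},\{l,l'\}} .
$$

These minors have orders $n+1$, $n+1$ and $2$. By (13) and the induction hypothesis, $Q_2(P_r,P_r)=0$ for $r=1,2,3$. Lemma 9 and identity (6) then give

$$
0=Q_3(P_1,P_2,P_3)=n!\;\delta_{J,J}.
$$

Thus every $\delta_{J,J}$ vanishes, and so does every $\delta_{J,J'}$. Proposition 11 completes the proof. ∎

## Appendix C. Examples

### C.1 Nonlinear integrals and excursion volumes

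Let $p=1$ and $\pi=\gamma$. Suppose that $\omega$ is a probability measure and that $k(x,x)=1$ for all $x$. Consider $\Phi=\int\varphi(f(x))\,d\omega(x)$, where $\varphi$ is square-integrable for the standard Gaussian measure. Let $\hat\varphi(r)=\mathbb E\,\varphi(\xi)\varphi(\xi')$, for jointly Gaussian standard variables $\xi,\xi'$ with correlation $r$.

Let $f'$ be a conditionally independent copy of $f$ given $Y_\lambda$. The pair $(f,f')$ is jointly Gaussian, with cross-covariance

$$
k_\lambda(x,y)=\sum_m\frac{\sigma_m^2}{\sigma_m+\lambda}\,e_m(x)e_m(y).
$$

Since $\mathbb E\big[(\mathbb E[\Phi\mid Y_\lambda])^2\big]=\mathbb E\,\Phi(f)\Phi(f')$, Theorem 3 yields

$$
\mathcal R(\Phi\mid O_{X_\lambda})\le\iint\big[\hat\varphi(k(x,y))-\hat\varphi(k_\lambda(x,y))\big]\,d\omega(x)\,d\omega(y).
$$

For the normalizing constant $\int e^f\,d\omega$, we have $\hat\varphi(r)=e^{1+r}$. For the volume of $\{f>0\}$, we have $\hat\varphi(r)=\frac14+\frac1{2\pi}\arcsin r$.

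### C.2 Interpolation errors are positively correlated

For all $\mu_1,\dots,\mu_r\in\mathcal F$,

$$
\mathbb E\prod_{i\le r}\mathcal E(\mu_i;X_\lambda)^2\ge\prod_{i\le r}\mathbb E\,\mathcal E(\mu_i;X_\lambda)^2 .
$$

By density, we may assume that the $\mu_i$ are supported on the first $M$ coordinates. Along a segment $t\mapsto T+t\,vv^\top$ in $\mathcal C_M$, the function $F(T)=\prod_i\mu_i^\top(\mathrm{Id}-T)\mu_i$ is a product of nonnegative non-increasing affine functions. It is therefore convex there. Proposition 7 and (1) give the inequality.

### C.3 Three hypotheses that cannot be dropped

In these examples $\mathcal X=[n]$, $\omega$ is the counting measure, $k(x,y)=\mathbf 1\{x=y\}$ and $\lambda=1$. The design $X_\lambda$ keeps each point independently with probability $1/2$.

*Theorem 3 needs a condition on the prior.* Take $n=p=1$. Let $Z$ be an equal mixture of $\mathcal N(R,1)$ and $\mathcal N(-R,1)$, and let $U$ be its sign. As $R\to\infty$, $\mathrm I(U;Y_\lambda)\to\log2$, whereas $\mathrm I(U;O_{X_\lambda})=\frac12\log2$.

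*The mean size does not determine the design.* Take $n=2$, and let $X$ be $\mathcal X$ or $\emptyset$ with equal probabilities. Proposition 12 in $\mathbb R^{2p}$ shows that $X$ dominates $Y_\lambda$. Moreover, $\mathbb E|X|=1=d_\lambda$.

*Quadratic risk does not determine the design.* Take $n=3$, and let $X$ be uniform on the four subsets of odd size. Then $\mathbb E|X|^2=3=\mathbb E|X_\lambda|^2$. Under $\gamma$, the variance explained by either observation is a quadratic form that is diagonal in the Hermite basis. Consider a normalized Hermite polynomial of degree $r\geq 1$ that involves exactly the rows in $S$. Its explained variance is $\mathbb P(S\subset X)\ge2^{-|S|}$ for $O_X$, and $2^{-r}\le2^{-|S|}$ for $Y_\lambda$. So under $\gamma$, the design $X$ satisfies the risk inequality of Theorem 3 for every $\Phi$ and every $p$, although its law differs from that of $X_\lambda$.
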